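# Modified barrier functions for degenerate problems (basic theorem and exact rates)

Claude

*Autonomous unpublished manuscript*

Polyak's basic theorem on the modified barrier function (MBF) says that one minimization and one multiplier update reduce the error by a factor $O(k^{-1})$, where $k$ is the penalty parameter. It requires independent active gradients, strict complementarity and the second order sufficient condition. We prove a basic theorem for nonconvex $C^2$ problems that requires only the last condition, at one Lagrange multiplier. The multiplier set may be unbounded.

The consequences concern exact minimization near the solution, large $k$, and a positive starting vector close to that multiplier. The positive starting vector is arbitrary if the second order assumption holds at all multipliers of maximal support.

If some multiplier is strictly complementary, the MBF method converges linearly with ratio $O(k^{-1})$. Suppose none is, and the Hessian of the Lagrangian is positive definite on the span of the critical cone. Then for fixed $k$ the error after $s$ steps has exact order $1/s$, and $ks(x^s-x^*)$ tends to the solution of an explicit quadratic program. Without this extra curvature the method can fail for every fixed $k$, but it converges for parameters $k_s$ with $\sum k_s^{-1}$ small.

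Finally, let the shift $1/k$ of the $i$th constraint be replaced by $u_i^\alpha/k$ with $\alpha\ge1$. Then second order sufficiency alone, at a multiplier of maximal support, gives local linear convergence for fixed large $k$. The bound $\alpha\ge1$ cannot be lowered.

*Key words:* Modified barrier functions, multipliers method, nonunique multipliers, strict complementarity, rate of convergence.

## Introduction

The MBF was introduced by Polyak [19] as a logarithmic barrier that is smooth at the solution and contains the Lagrange multipliers explicitly. His Theorem 1 gives the estimate
$$\max\{\|\hat x-x^*\|,\|\hat u-u^*\|\}\le ck^{-1}\|u-u^*\|$$
for the minimizer $\hat x$ and the updated multipliers $\hat u$. The proof uses the implicit function theorem and needs a nondegenerate solution. Independent active gradients are also assumed in the later rate results for the barrier–augmented Lagrangian method [8], Lagrangian barrier methods [5] and dynamic scaling [9].

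For degenerate problems the existing theory relies on convexity. Dual convergence and ergodic primal convergence are known for convex programs [14, 20]. Rates are known for linear programs and under additional regularity of the dual problem [13, 21]. Laude [15] obtains rates for Bregman proximal multiplier methods from convexity and metric subregularity.

More is known for the quadratic augmented Lagrangian. Fernández and Solodov [6] proved local linear convergence under second order sufficiency alone; see also [12, 23]. Their result does not carry over to the MBF, whose multiplicative update never sets a multiplier to zero. The slowdown caused by such updates is known for mirror descent. Azizian et al. [1] prove $O(1/s)$ bounds at isolated boundary solutions, with exact asymptotics in dimension one, and Chen and So [4] connect linear convergence with strict complementarity. For the classical barrier, Wright and Orban [25] studied the approach to a degenerate solution under the Mangasarian–Fromovitz condition.

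Our purpose is to remove both nondegeneracy assumptions from the basic theorem, without convexity or a constraint qualification. Theorem 1 gives a one-step estimate with two new terms, both necessary. They vanish when a strictly complementary multiplier exists. Theorem 2 describes the convergence of the original MBF method. Theorem 3 shows that shifts depending on the multipliers restore the linear rate. Such shifts are not new: they appear in [3, 5, 9], and the scaling idea appears in [24]. To our knowledge, the three theorems are new under the present assumptions.

## 1. Problem formulation and basic assumptions

Let $f_0,\dots,f_m\in C^2(\mathbb R^n)$ and $f=(f_1,\dots,f_m)$. We consider
$$\min\{f_0(x)\mid x\in\Omega\},\qquad \Omega=\{x: f(x)\ge0\}, \tag{1}$$
with Lagrangian $L(x,u)=f_0(x)-(u,f(x))$. Throughout, $x^*\in\Omega$ is a point whose multiplier set
$$Q=\{v\ge0: L'_x(x^*,v)=0,\ (v,f(x^*))=0\}$$
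is nonempty. Norms are Euclidean, $S(x,r)$ is a closed ball, and $u_I=(u_i)_{i\in I}$. Put
$$a_i=f_i'(x^*),\qquad H(v)=L''_{xx}(x^*,v),\qquad d(u)=\operatorname{dist}(u,Q).$$

We divide the constraints into three classes:
$$N=\{i: f_i(x^*)>0\},\quad B=\{i: v_i>0\text{ for some }v\in Q\},\quad J=\{1,\dots,m\}\setminus(B\cup N).$$
The multipliers of maximal support form the set $Q^+=\{v\in Q: v_B>0\}$, which is dense in $Q$ by convexity. A strictly complementary multiplier exists if and only if $J=\emptyset$. Let
$$T=\{y:(a_i,y)=0,\ i\in B\},\qquad K=\{y\in T:(a_j,y)\ge0,\ j\in J\}.$$
Then $K$ is the critical cone. For $v\in Q$ we consider two conditions:

**(A)** $(H(v)y,y)>0$ for all $y\in K\setminus\{0\}$.

**(A′)** $(H(v)y,y)>0$ for all $y\in T\setminus\{0\}$.

Condition (A) is the usual second order sufficient condition. Condition (A′) follows from Robinson's strong condition [22], and coincides with (A) if $J=\emptyset$. Each holds on a relatively open subset of $Q$. So if either holds somewhere, it holds at a point of $Q^+$.

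Each condition extends from one point $u^*\in Q$ to all of $Q^+$ if the constraints are affine or (1) is convex. In the convex case, write $v\in Q^+$ as $\theta u^*+(1-\theta)v'$ with $0<\theta<1$ and $v'\in Q$, and use $H(v')\succeq0$.

We always assume that (A) holds at some multiplier. Then $x^*$ is a strict local minimizer [7]. We fix any closed ball $X$ centered at $x^*$ such that $x^*$ is the only minimizer of $f_0$ on $\Omega\cap X$.

**Assertion 1.** (i) *There is $p\in T$ with $(a_j,p)\ge1$ for all $j\in J$. In particular, $T$ is the span of $K$.*

(ii) *There is a constant $C$ such that*
$$d(u)\le C(\|L'_x(x^*,u)\|+\|u_N\|)\qquad\forall u\ge0. \tag{2}$$

**Proof.** (i) Otherwise Motzkin's theorem of the alternative [16] gives $z$ with $z_N=0$, $0\ne z_J\ge0$ and $\sum z_ia_i=0$. Then $v+tz\in Q$ for $v\in Q^+$ and small $t>0$, contrary to the definition of $J$.

(ii) By Hoffman's theorem [11], the distance to a nonempty polyhedron is at most a constant times the residual of its defining linear system. □

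The next assertion is a variant of the Debreu lemma used in [19].

**Assertion 2.** *Let $V\subset Q$ be nonempty and compact. Suppose that either $\chi=1$ and (A) holds on $V$, or $\chi=0$ and (A′) holds on $V$. Then there are $\mu,\kappa,r>0$ such that*
$$(L''_{xx}(z,u)y,y)+\kappa\sum_{i\in B}(f_i'(z_i),y)^2+\kappa\chi\sum_{j\in J}\min\{(f_j'(z_j),y),0\}^2\ge\mu\|y\|^2 \tag{3}$$
*for all $y$, whenever $\operatorname{dist}(u,V)\le r$ and the points $z,z_i,z_j$ lie in $S(x^*,r)$.*

**Proof.** Suppose (3) fails at a unit vector for $\mu=r=1/l$ and $\kappa=l$, for each $l=1,2,\dots$. Passing to a subsequence gives $v\in V$ and a unit vector $y$ with $(H(v)y,y)\le0$. Here $y\in K$ if $\chi=1$ and $y\in T$ if $\chi=0$, a contradiction. □

## 2. Modified barrier functions

Fix $\alpha\ge0$ and let $U=\{u\ge0: u_i>0,\ i\in B\cup J\}$. For $u\in U$ and $k>0$ define the shifts $\sigma_i=u_i^\alpha/k$, with $0^0=1$. Put
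$$F(x,u,k)=f_0(x)-\sum_{i:\,u_i>0}u_i\sigma_i\ln\bigl(1+f_i(x)/\sigma_i\bigr) \tag{4}$$
if $f_i(x)>-\sigma_i$ for all $i$, and $F=\infty$ otherwise. **For $\alpha=0$ this is the modified Frisch function of [19].**

For a point $\hat x$ at which $F$ is finite, set
$$\tau_i=\sigma_i+f_i(\hat x),\qquad \hat u_i=u_i\sigma_i/\tau_i. \tag{5}$$
Let $\omega(t)=t-\ln(1+t)$. Note that $\omega(t)\ge t^2/(2+2|t|)$ for $t>-1$. Direct calculation gives:

(P1) $F'_x(\hat x,u,k)=L'_x(\hat x,\hat u)$.

(P2) $\hat u_if_i(\hat x)=\sigma_i(u_i-\hat u_i)$.

(P3) $F''_{xx}(\hat x,u,k)=L''_{xx}(\hat x,\hat u)+\sum_i\hat u_i\tau_i^{-1}f_i'(\hat x)f_i'(\hat x)^{\mathrm T}$.

(P4) If $F(x,u,k)<\infty$ and $\Delta_i=f_i(x)-f_i(\hat x)$, then
$$F(x,u,k)-F(\hat x,u,k)=L(x,\hat u)-L(\hat x,\hat u)+\sum_i\hat u_i\tau_i\,\omega(\Delta_i/\tau_i).$$

Inequality (3), the mean value theorem and $f_j(\hat x)>-\sigma_j$ give one more property.

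(P5) In the setting of Assertion 2, let $\hat x,z\in S(x^*,r)$, $\operatorname{dist}(v,V)\le r$ and $y=\hat x-x^*$. Then
$$(L''_{xx}(z,v)y,y)\ge\mu\|y\|^2-\kappa\|f_B(\hat x)\|^2-\kappa\chi\|\sigma_J\|^2.$$

Without a constraint qualification, even the boundedness of $\hat u$ needs proof. The following lemma takes the place of the implicit function theorem.

**Lemma 1.** *Let (A) hold at $u^*\in Q$. Consider a sequence of pairs $(u,k)$ with $u\in U$ and $k\to\infty$, of one of the following types:*

(a) *$u$ is bounded and $\liminf u_i>0$ for $i\in B$;*

(b) *$u\to u^*$, and either $\alpha=0$ or $u^*\in Q^+$;*

(c) *$Q=\{u^*\}$, $\alpha=0$ and $\|u\|/k\to0$.*

*Then $F(\cdot,u,k)$ eventually attains its minimum on $X$, and $\hat x\to x^*$ for any choice of minimizers $\hat x$. In case (a), $\hat u$ is bounded, $\liminf\hat u_i>0$ for $i\in B$, and $d(\hat u)\to0$. In cases (b) and (c), $\hat u\to u^*$.*

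**Proof.** *Existence.* If $F(x,u,k)\le F(\tilde x,u,k)<\infty$, then
$$f_0(x)\le f_0(\tilde x)+\sum_iu_i\sigma_i\ln\frac{\sigma_i+f_i(x)}{\sigma_i+f_i(\tilde x)}. \tag{6}$$
Take any $r>0$ so small that $S(x^*,r)\subset\operatorname{int}X$ and $f_N>0$ on $S(x^*,r)$. By compactness there is $\gamma>0$ such that every $x\in X$ with $\min_{i\ge1}f_i(x)\ge-\gamma$ and $f_0(x)\le f_0(x^*)+\gamma$ lies in $S(x^*,r)$.

In cases (a) and (b) take $\tilde x=x^*$. For $x\in X$, each term of the sum in (6) is at most $u_i\sigma_i\ln(1+C/\sigma_i)$, which tends to zero.

In case (c), boundedness of $Q$ excludes a vector $z\ge0$, $z\neq0$, with $z_N=0$ and $\sum z_ia_i=0$. By Gordan's theorem [16], some $y$ has $(a_i,y)>0$ for all active $i$. So we can fix $\tilde x\in X$ with $f(\tilde x)>0$ and $f_0(\tilde x)\le f_0(x^*)+\gamma/2$. The sum in (6) is then at most $C\|u\|/k\to0$.

In all cases the set $\{x\in X:F(x,u,k)\le F(\tilde x,u,k)\}$ eventually lies in $S(x^*,r)$. It is compact, because $F\to\infty$ as $f_i\to-\sigma_i$ for $i\in B\cup J$. Hence minimizers exist and tend to $x^*$. By (P1) and (5), eventually
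$$L'_x(\hat x,\hat u)=0,\qquad \|\hat u_N\|\le Ck^{-1}\|u_N\|. \tag{7}$$

*Case* (c). If $\|\hat u\|\to\infty$ along a subsequence, a cluster point of $\hat u/\|\hat u\|$ is a vector $z$ of the excluded kind. So $\hat u$ is bounded, and (2), (7) give $\hat u\to u^*$.

*Estimates common to* (a) *and* (b). In both cases the numbers $k\sigma_i=u_i^\alpha$, $i\in B$, lie between positive constants. Apply Assertion 2 with $\chi=1$ to a compact neighborhood $V$ of $u^*$ in $Q$. Fix $v\in V\cap Q^+$ and a small $\theta>0$. Put
$$y=\hat x-x^*,\quad R=k^{1/2}\|y\|,\quad t_i=f_i(\hat x)/\sigma_i>-1\ \ (i\in B),\quad \tilde x=x^*+\theta k^{-1/2}p.$$

For $i\in B\cup\{0\}$ the gradient $f_i'(x^*)$ is orthogonal to $p$, so $k|f_i(\tilde x)-f_i(x^*)|\le C\theta^2$. For $j\in J$ we eventually have $f_j(\tilde x)\ge\frac12\theta k^{-1/2}$. Thus $F(\tilde x,u,k)$ is finite, and (6) gives
$$k(f_0(\hat x)-f_0(x^*))\le C\theta^2+\sum_{i\in B}u_i^{1+\alpha}\ln(1+t_i)+C\|u_J\|\ln(1+CR/\theta)+o(1).$$

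The left side equals $k(L(\hat x,v)-L(x^*,v))+\sum_Bu_i^\alpha v_it_i$. We bound it from below by Taylor's formula and (P5). Since $kf_i(\hat x)^2=o(1)|t_i|$ for $i\in B$ and $k\|\sigma_J\|^2\to0$, we obtain
$$\frac\mu2R^2+\sum_{i\in B}u_i^\alpha[v_it_i-u_i\ln(1+t_i)]\le C\theta^2+C\|u_J\|\ln\Bigl(1+\frac{CR}\theta\Bigr)+o(1)\Bigl(1+\sum_{i\in B}|t_i|\Bigr). \tag{8}$$
Here $C$ and $\mu$ do not depend on $v$ or $\theta$. As $v_B>0$ and $t_i>-1$, (8) shows that $R$ and all $t_i$ are bounded.

Multiplying the equation in (7) by $p$ gives
$$\|\hat u_J\|\le o(1)(1+\|\hat u_B\|). \tag{9}$$

*Case* (a). Now (8) also bounds $-\ln(1+t_i)$ from above. Hence $\hat u_i=u_i/(1+t_i)$ lies between positive constants for $i\in B$. By (7) and (9), $\hat u$ is bounded. Then (2) gives $d(\hat u)\to0$.

*Case* (b). The bracket in (8) is at least $(v_i-u_i)t_i$, and $u_J\to0$. The bounded sequences $R$ and $t_i$ do not depend on $v$ or $\theta$. Therefore
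$$\limsup R^2\le C(\theta^2+\|v-u^*\|).$$
Letting $\theta\to0$ and $v\to u^*$ gives $R\to0$.

By (7),
$$k(L'_x(\hat x,u^*),y)=\sum_i(\hat u_i-u_i^*)\,k(f_i'(\hat x),y).$$
The left side is $O(R^2)$, and the terms with $i\in N$ are $O(\|y\|)$. For active $i$ we have $k(f_i'(\hat x),y)=kf_i(\hat x)+O(R^2)$. For $j\in J$, (P2) gives $k\hat u_jf_j(\hat x)\le u_j^{1+\alpha}\to0$. With (9), this yields
$$\sum_{i\in B}u_i^\alpha(u_i^*-\hat u_i)t_i\le o(1)(1+\|\hat u_B\|).$$
Since $t_i=(u_i-\hat u_i)/\hat u_i$ is bounded,
$$(u_i^*-\hat u_i)t_i=(u_i-\hat u_i)^2/\hat u_i+o(1).$$
The fraction is nonnegative and at least $\hat u_i-2u_i$. So $\hat u_B$ is bounded, and then $\hat u_B-u_B\to0$. Together with (7) and (9), this proves $\hat u\to u^*$. □

## 3. Basic theorem

We consider three cases, each with its own set $D$ of pairs $(u,k)$. In all of them $u\in U$ and $k\ge k_0$.

**(I)** Condition (A) holds at one point $u^*\in Q$, and either $\alpha=0$ or $u^*\in Q^+$. The set $D$ is given by $\|u-u^*\|\le\delta$ and $u_i\ge\varepsilon$, $i\in B$.

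**(II)** Condition (A) holds on $Q^+$. The set $D$ is given by $\|u\|\le M$ and $u_i\ge\varepsilon$, $i\in B$.

**(III)** $Q=\{u^*\}$, condition (A) holds at $u^*$, and $\alpha=0$. The set $D$ is given by $\|u\|\le\delta k$.

Put $\chi=0$ if the assumption of the case holds with (A′) in place of (A), and $\chi=1$ otherwise. In particular, $\chi=0$ if $J=\emptyset$.

**Theorem 1.** *In each of the cases (I)–(III) there is $\delta>0$ with the following property. For any $\varepsilon,M>0$ there are $k_0,c>0$ such that for all $(u,k)\in D$:*

(a) *The function $F(\cdot,u,k)$ attains its minimum on $X$. Every minimizer $\hat x$ is interior to $X$ and satisfies $F'_x(\hat x,u,k)=0$.*

(b) *Every minimizer and its update (5) satisfy*
$$\|\hat x-x^*\|+d(\hat u)\le c\Bigl(k^{-1}d(u)+k^{-1/2}\|u_J\|^{(1+\alpha)/2}+\chi k^{-1}\|u_J\|^\alpha\Bigr). \tag{10}$$

(c) *If $J=\emptyset$, the right side of (10) is $ck^{-1}d(u)$. If also $u\in Q$, then $\hat x=x^*$ and $\hat u=u$.*

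(d) *If $\chi=0$, the minimizer is unique and $F''_{xx}(\hat x,u,k)\succeq\mu I$, with $\mu>0$ independent of $(u,k)$.*

**Proof.** (a) We use Lemma 1 in uniform form. If one of the bounds below failed for every $k_0$, we could select a sequence contradicting the lemma.

Thus, for large $k_0$, and small $\delta$ in case (III), statement (a) holds. Moreover, $\hat u_i\ge c_1>0$ for $i\in B$ and $\|\hat u\|\le c_2$. The error
$$E=\|\hat x-x^*\|+d(\hat u)$$
can be made uniformly small by increasing $k_0$ and, in case (III), decreasing $\delta$. The constants $C$ below are independent of $(u,k)$ and are not affected by these changes.

Let $\hat v$ be the projection of $\hat u$ on $Q$. We choose a compact set $V\subset Q$ that contains $\hat v$ and to which Assertion 2 applies.

- In case (I), take $V=Q\cap S(u^*,2\eta)$ with $\eta$ small. By Lemma 1(b) there is $\delta\le\eta$, independent of $\varepsilon$, such that $\|\hat u-u^*\|\le\eta$ for large $k_0$.
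- In case (II), let $V$ consist of the $v\in Q$ with $\|v\|\le\max\{M,c_2+1\}$ and $v_i\ge\min\{\varepsilon,c_1/2\}$, $i\in B$.
- In case (III), take $V=\{u^*\}$.

In each case $\hat v\in V$ once $E$ is small.

(b) Put
$$y=\hat x-x^*,\qquad\varphi=\|f_B(\hat x)\|,\qquad\Gamma=\max\{0,(\hat u_J,f_J(\hat x))\}^{1/2}.$$
For $v\in V$ we have $L'_x(x^*,v)=L'_x(\hat x,\hat u)=0$. Two applications of Taylor's formula and (P5) give
$$\begin{aligned}(\hat u-v,f(\hat x)-f(x^*))&=[L(\hat x,v)-L(x^*,v)]+[L(x^*,\hat u)-L(\hat x,\hat u)]\\&\ge\mu\|y\|^2-\kappa\varphi^2-\kappa\chi\|\sigma_J\|^2.\end{aligned}\tag{11}$$

For $v=\hat v$ the left side is at most $d(\hat u)\varphi+\Gamma^2+C\|\hat u_N\|\|y\|$. By (2) and (7),
$$d(\hat u)\le C(\|y\|+\|\hat u_N\|),\qquad\|\hat u_N\|\le Ck^{-1}d(u).$$
Solving the resulting quadratic inequality for $\|y\|$, we obtain
$$E\le C\bigl(\varphi+k^{-1}d(u)+\Gamma+\chi\|\sigma_J\|\bigr). \tag{12}$$
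This is a form of the known error bound under second order sufficiency; compare [10].

Next we prove that
$$\varphi\le C(k^{-1}h+\|y\|^2),\qquad\text{where } h=d(u)+d(\hat u). \tag{13}$$
In case (III), (P2) gives $\varphi\le Ck^{-1}\|u-\hat u\|\le Ck^{-1}h$.

In cases (I) and (II), the numbers $\hat u_i/\sigma_i$, $i\in B$, lie in $[k/C,Ck]$. So (P2) gives
$$k\varphi^2\le C(u_B-\hat u_B,f_B(\hat x)),\qquad\|u_B-\hat u_B\|\le Ck\varphi.$$
Let $v$ be the projection of $u$ on $Q$, and let $z=v-\hat v$. This vector is supported on $B$, with $\sum z_ia_i=0$ and $\|z\|\le Ck\varphi+h$. The linear terms in $(z,f(\hat x))$ cancel, so $|(z,f(\hat x))|\le C\|z\|\|y\|^2$. Since $\|u-\hat u-z\|\le h$, we get
$$k\varphi^2\le Ch\varphi+C(k\varphi+h)\|y\|^2.$$
If $\varphi>\|y\|^2$, division by $k\varphi$ gives (13). Otherwise (13) is immediate.

Insert (13) into (12). The terms $Ck^{-1}E$ and $CE^2$ can be absorbed on the left, which leaves
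$$E\le C\bigl(k^{-1}d(u)+\Gamma+\chi\|\sigma_J\|\bigr). \tag{14}$$
By (P2), $\Gamma^2\le\sum_J\sigma_ju_j\le Ck^{-1}\|u_J\|^{1+\alpha}$. This proves (10). For later use we record that in cases (I) and (II)
$$\|\hat u-u\|\le Ck\varphi+h\le C\bigl(d(u)+E+kE^2\bigr). \tag{15}$$

(c) This follows from (10) and (5).

(d) Let $x$ and $\hat x$ be minimizers. Both are uniformly close to $x^*$, so we may assume that $c_1/(\tau_i+|\Delta_i|)\ge\kappa$ for $i\in B$. By (P4), (3) and the mean value theorem, there is $z$ between $x$ and $\hat x$ with
$$0\ge\tfrac12(L''_{xx}(z,\hat u)(x-\hat x),x-\hat x)+\tfrac\kappa2\sum_{i\in B}\Delta_i^2\ge\tfrac\mu2\|x-\hat x\|^2.$$
So $x=\hat x$. The Hessian bound follows from (P3) and (3). □

**Remark 1.** Under the assumptions of [19] we are in case (III) with $J=\emptyset$. We then recover Theorem 1(i) of [19], with minimization over $X$. We do not use the growth condition by which [19] passes to $\mathbb R^n$.

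Our minimizers are global if (1) is convex. They are also global if $x^*$ is the unique global solution and $\{x:f_i(x)\ge-\gamma,\ i=1,\dots,m\}$ is bounded for some $\gamma>0$, provided $X$ is chosen to contain this set and $k_0$ is large.

**Remark 2.** For nonunique multipliers, $c$ must depend on $\varepsilon$. Take $\alpha=0$, $f_0=x^2/2$, $f_1=x$ and $f_2=-x$, so that $Q=\{(t,t):t\ge0\}$. For $u=(t+h,t)$ and $h\to0$ we have $\hat x=h/(1+2kt)+o(h)$ and $d(u)=|h|/\sqrt2$. Letting $k\to\infty$ gives $c\ge1/(\sqrt2\,t)$.

The next two examples show that neither new term in (10) can be removed.

**Example 1.** Let $f_0=x^2/2$ and $f_1=x$. Then $Q=\{0\}$, $J=\{1\}$, and (A′) holds. We have $\hat x=\hat u$ and $\hat u(\hat u+\sigma)=u\sigma$. If $\sigma\le u$, both $\hat u$ and $\sigma$ are at most $\sqrt{u\sigma}$. Hence
$$\hat u\ge\tfrac12\sqrt{u\sigma}=\tfrac12k^{-1/2}u^{(1+\alpha)/2}.$$

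**Example 2.** Let $f_0=\frac12(x_1^2+x_2^2)+2x_1x_2$, $f_1=x_1$ and $f_2=x_2$. Then $x^*=0$, $Q=\{0\}$, and (A) holds, but (A′) fails along $(1,-1)$.

Let $\alpha<1$ and $u=(t,t)$, with $t$ so small that $t\le\sigma/4$, where $\sigma=t^\alpha/k$. Nonnegativity of (P3) along $(1,-1)$ requires $(\sigma+\hat x_j)^2\le t\sigma$ for some $j$. Thus $\|\hat x\|\ge t^\alpha/(2k)$. The first two terms in (10) are $o(t^\alpha)$ as $t\to0$.

## 4. Modified Barrier Function Method

Given $u^0>0$ and parameters $k_1,k_2,\dots$, the method computes
$$x^s\in\operatorname{argmin}\{F(x,u^{s-1},k_s)\mid x\in X\} \tag{16}$$
and takes for $u^s$ the update (5). In this section $\alpha=0$, so $u_i^s=u_i^{s-1}/(1+k_sf_i(x^s))$, as in [19].

By a *set of starts* we mean a bounded set $U_0$ of positive vectors whose components in $B$ are bounded away from zero. Any single positive vector forms such a set.

**Theorem 2.** *Let $\alpha=0$, assume (I) or (II), and let $U_0$ be a set of starts. In case (I), let $U_0\subset S(u^*,\delta_0)$, where $\delta_0>0$ is small enough and depends only on the problem and $u^*$. Then there are $k_0,c>0$ such that the following holds for every $u^0\in U_0$.*

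(i) *Let all $k_s\ge k_0$. If $\chi=1$, let also $\sum_{s\ge1}k_s^{-1}\le k_0^{-1}$. Then the method is well defined, $x^s\to x^*$, and $u^s\to\bar u$ for some $\bar u\in Q^+$.*

(ii) *If $J=\emptyset$ and all $k_s\ge k_0$, then*
$$\|x^s-x^*\|+\|u^s-\bar u\|\le ck_s^{-1}\|u^{s-1}-\bar u\|,\qquad ck_s^{-1}\le\tfrac12.$$

(iii) *If $J\ne\emptyset$, $\chi=0$ and $k_s\equiv k\ge k_0$, then*
$$\lim_{s\to\infty}ks(x^s-x^*)=\xi:=\operatorname{argmin}\{\tfrac12(H(\bar u)y,y)\mid y\in T,\ (a_j,y)\ge1,\ j\in J\}\neq0. \tag{17}$$
*Both $s\,d(u^s)$ and $s\|u^s-\bar u\|$ lie between positive constants for large $s$. Moreover, $u_j^s=s^{-(a_j,\xi)+o(1)}$ for $j\in J$.*

**Proof.** (i) As in the convex theory [13, 20], we use the entropy distance
$$\mathrm{KL}(v,u)=\sum_i\bigl(v_i\ln(v_i/u_i)-v_i+u_i\bigr)\ge\sum_i(\sqrt{v_i}-\sqrt{u_i})^2.$$

In case (I), choose $\beta>0$ such that $\|v-u^*\|\le\delta/2$ and $\mathrm{KL}(v,u)\le3\beta$ imply $\|u-u^*\|\le\delta$. Choose $\delta_0$ such that $\mathrm{KL}(u^*,u)\le\beta$ for positive $u\in S(u^*,\delta_0)$. Then choose $v\in Q^+\cap S(u^*,\delta/2)$ so close to $u^*$ that $\mathrm{KL}(v,\cdot)\le2\beta$ on $U_0$. In case (II), take any $v\in Q^+$ and choose $\beta$ so that this last bound holds.

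The set $W=\{u>0:\mathrm{KL}(v,u)\le3\beta\}$ satisfies $\|u\|\le M$ and $u_i\ge\varepsilon$, $i\in B$, for some $M,\varepsilon>0$. Apply Theorem 1 with these numbers. By construction $v\in Q\cap\overline W\subset V\cap Q^+$.

Let $u\in W$ and $v'\in Q\cap\overline W$. By (5) and (P2),
$$\mathrm{KL}(v',\hat u)-\mathrm{KL}(v',u)=-k(\hat u-v',f(\hat x))-\sum_{i\in B}v_i'\,\omega(kf_i(\hat x)).$$
For $i\in B$ the numbers $kf_i(\hat x)=u_i/\hat u_i-1$ are bounded, so the last sum is at least $k^2\varphi^2/C$. For large $k_0$ this is at least $k\kappa\varphi^2$. Since $(\hat u-v',f(x^*))\ge0$, inequality (11) gives
$$\mathrm{KL}(v',\hat u)\le\mathrm{KL}(v',u)-\mu k\|\hat x-x^*\|^2+\chi\kappa mk^{-1}. \tag{18}$$

Take $k_0\ge\kappa m/\beta$. By induction, (18) with $v'=v$ keeps every $u^s$ in $W$. It also gives $\sum k_s\|x^s-x^*\|^2<\infty$, so $x^s\to x^*$. By (7), $\|u_N^s\|\le\frac12\|u_N^{s-1}\|$ for large $k_0$. Hence $d(u^s)\to0$ by (2).

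Let $\bar u\in Q\cap\overline W$ be a cluster point of $u^s$. By (18), the increases of $\mathrm{KL}(\bar u,u^s)$ are summable, so this sequence converges. It tends to zero along a subsequence. Therefore $u^s\to\bar u$.

(ii) Put $E_s=\|x^s-x^*\|+d(u^s)$. For large $k_0$, (10) and (15) give
$$E_s\le Ck_s^{-1}d(u^{s-1})\le\tfrac12d(u^{s-1}),\qquad\|u^{s+1}-u^s\|\le Cd(u^s).$$
Summation gives $\|u^s-\bar u\|\le2Cd(u^s)$. The claim follows, since $d(u^{s-1})\le\|u^{s-1}-\bar u\|$.

(iii) Here $O(\cdot)$ and $o(\cdot)$ refer to $s\to\infty$ with $k$ fixed. The constants $C$ remain independent of $k$ and of $\bar u\in V$. Put
$$y^s=x^s-x^*,\qquad\bar H=H(\bar u),\qquad\rho_s=\sum_{j\in J}u_j^s>0.$$
By (3), $(\bar Hy,y)\ge\mu\|y\|^2$ on $T$.

*Step 1. All errors are $O(\rho_s)$.* For $j\in J$ we have $u_j^{s-1}/u_j^s=1+kf_j(x^s)\to1$. Hence $\rho_{s-1}/\rho_s\to1$ and $u_J^{s-1}-u_J^s=o(\rho_s)$.

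Consequently, if $0\le b_s\le\frac12b_{s-1}+O(\rho_s)$, then $b_s=O(\rho_s)$, and the same holds with $o$ in place of $O$. Indeed, after division by $\rho_s$, the coefficient of $b_{s-1}/\rho_{s-1}$ is eventually at most $3/4$.

This gives $u_N^s=o(\rho_s)$. In (14) we have $\Gamma^2\le C\rho_sE_s$, so $E_s\le\frac12E_{s-1}+C\rho_s$ for large $k_0$. Thus $E_s=O(\rho_s)$.

*Step 2. Elimination of the constraints in $B$.* Expanding $L'_x(x^s,u^s)=0$ at $x^*$ gives
$$\bar Hy^s=\sum_{i\in B}(u_i^s-\bar u_i)a_i+\sum_{j\in J}u_j^sa_j+o(\rho_s). \tag{19}$$
Subtract the same relation for $s-1$ and use (P2):
$$\bar H(y^s-y^{s-1})=-k\sum_{i\in B}\bar u_i(a_i,y^s)a_i+o(\rho_s). \tag{20}$$

We have $\mathbb R^n=T\oplus T'$, where $T'=\{q:\bar Hq\perp T\}$. Write $q\in T'$ as $q_1+q_2$ with $q_1\in T$ and $q_2\perp T$. Then
$$\mu\|q_1\|^2\le(\bar Hq_1,q_1)=-(\bar Hq_2,q_1),$$
and so $\|q\|^2\le C\|q_2\|^2\le C\sum_B(a_i,q)^2$.

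Let $q^s$ be the component of $y^s$ in $T'$. Multiplying (20) by $q^s$ and using $\bar u_i\ge\varepsilon$, we obtain
$$k\|q^s\|\le C(\|q^s\|+\|q^{s-1}\|)+o(\rho_s).$$
For large $k_0$ this gives $\|q^s\|\le\frac12\|q^{s-1}\|+o(\rho_s)$. Hence $q^s=o(\rho_s)$.

Define linear maps $Z:\mathbb R^J\to T$ and $G:\mathbb R^J\to\mathbb R^J$ by
$$(\bar HZw,y)=\sum_{j\in J}w_j(a_j,y)\quad\forall y\in T,\qquad(Gw)_j=(a_j,Zw).$$
Since $(Gw,w')=(\bar HZw,Zw')$, the map $G$ is symmetric and positive semidefinite. Testing (19) on $T$ yields
$$y^s=Zu_J^s+o(\rho_s),\qquad f_J(x^s)=Gu_J^s+o(\rho_s). \tag{21}$$

*Step 3. The order of $\rho_s$.* For $w\ge0$, Assertion 1 gives
$$\sum_jw_j\le(\bar HZw,p)\le(Gw,w)^{1/2}(\bar Hp,p)^{1/2}.$$
By this inequality, (21) and (P2), the difference
$$\frac1{\rho_s}-\frac1{\rho_{s-1}}=\frac{k(u_J^s,f_J(x^s))}{\rho_s\rho_{s-1}}$$
eventually lies between two positive constants. So does $s\rho_s$.

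*Step 4. The limit.* The vectors $w^s=ks\,u_J^s$ are bounded. Let
$$\Phi(w)=\tfrac12(Gw,w)-\sum_jw_j,\qquad g=\Phi'.$$
From $w_j^{s-1}=w_j^s(1-s^{-1})(1+kf_j(x^s))$ and (21) we get
$$w_j^{s-1}=w_j^s\bigl[1+s^{-1}(g_j(w^s)+o(1))\bigr]. \tag{22}$$
This is a perturbed discretization of a Lotka–Volterra system. Its errors need not be summable and $G$ may be singular, so we combine two classical Lyapunov functions of such systems [17].

Let $\bar w\ge0$ be a multiplier vector of the quadratic program (17). Its optimality conditions are $\xi=Z\bar w$, $g(\bar w)\ge0$ and $(g(\bar w),\bar w)=0$. Therefore
$$\Phi(w)-\Phi(\bar w)\ge\tfrac\mu2\|Zw-\xi\|^2\qquad\forall w\ge0. \tag{23}$$
By (22) and the convexity of $\Phi$,
$$\begin{aligned}\mathrm{KL}(\bar w,w^s)-\mathrm{KL}(\bar w,w^{s-1})&=-s^{-1}[(g(w^s),w^s-\bar w)+o(1)]\\&\le-s^{-1}[\Phi(w^s)-\Phi(\bar w)+o(1)].\end{aligned}$$
Since $\mathrm{KL}\ge0$ and $\sum s^{-1}=\infty$, it follows that $\liminf\Phi(w^s)=\Phi(\bar w)$.

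Put $\Psi(w)=\sum_jw_jg_j(w)^2$. Convexity and (22) also give
$$\Phi(w^s)-\Phi(w^{s-1})\le(g(w^s),w^s-w^{s-1})=-s^{-1}[\Psi(w^s)+o(1)]. \tag{24}$$
If $w\ge0$ and $\Psi(w)=0$, then $w$ minimizes $\Phi$ on the coordinate subspace given by its support. So $\Phi$ takes only finitely many values at such points.

We finish with a level-crossing argument familiar from stochastic approximation [2]. Suppose $\limsup\Phi(w^s)>\Phi(\bar w)$. Choose $\gamma$ strictly between these two numbers and different from the finitely many values above. Then $\Phi(w^{s-1})\le\gamma<\Phi(w^s)$ for infinitely many $s$. Since $w^s-w^{s-1}\to0$, a cluster point $w$ along these indices has $\Phi(w)=\gamma$, and hence $\Psi(w)>0$. This contradicts (24).

Thus $\Phi(w^s)\to\Phi(\bar w)$. By (21) and (23), $ks\,y^s=Zw^s+o(1)\to\xi$.

*Step 5. The multipliers.* For $j\in J$ we now have $\ln(u_j^{s-1}/u_j^s)=s^{-1}((a_j,\xi)+o(1))$. Summation gives the stated power law.

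We also know that $\|u^s-\bar u\|\ge d(u^s)\ge\|u_J^s\|$ and $d(u^s)=O(1/s)$. It remains to bound $z=v^s-\bar u$, where $v^s$ is the projection of $u^s$ on $Q$. Since $\sum_Bz_ia_i=0$, for $l>s$ we have
$$\sum_{i\in B}z_i\ln(u_i^{l-1}/u_i^l)=\sum_{i\in B}z_i\ln(1+kf_i(x^l))=O(\|z\|l^{-2}).$$
Sum over $l>s$ and use $\|u^s-v^s\|=O(1/s)$. This gives
$$\|z\|^2/C\le\sum_{i\in B}z_i\ln(v_i^s/\bar u_i)=O(\|z\|/s).$$
So $\|u^s-\bar u\|=O(1/s)$. □

**Corollary.** *In the setting of Theorem 2, with $\chi=0$ and fixed $k\ge k_0$, the MBF method converges linearly if and only if a strictly complementary multiplier exists.* □

For fixed $k$, condition (A′) is necessary up to the semidefinite borderline.

**Assertion 3.** *Let $\alpha=0$ and $k_s\equiv k$, and let each $x^s$ be a local minimizer of $F(\cdot,u^{s-1},k)$. If $(x^s,u^s)\to(x^*,\bar u)$, then $\bar u\in Q$ and $H(\bar u)$ is positive semidefinite on $T$.*

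**Proof.** Passing to the limit in (P1) and (P2) gives $\bar u\in Q$. Then (P3) gives $H(\bar u)+k\sum_B\bar u_ia_ia_i^{\mathrm T}\succeq0$. □

In Example 2, $x^s\to x^*$ would imply $u^s=f_0'(x^s)\to0$, contradicting Assertion 3. So the method fails there for every fixed $k$ and every $u^0>0$, although (A) holds and the active gradients are independent.

**Example 3.** The summability in Theorem 2(i) cannot be replaced by $k_s\to\infty$. Add the constraint $f_3=\|x\|^2\ge0$ to Example 2. Then $Q=\{(0,0,t):t\ge0\}$ and (A) holds for $t<1/2$. No matrix $H(v)$, $v\in Q$, is positive semidefinite.

Suppose that $x^s\to0$ and $u^s\to\bar u\in Q^+$. The product $\prod(1+k_s\|x^s\|^2)=u_3^0/\bar u_3$ is finite, so $\sum k_s\|x^s\|^2<\infty$. Stationarity gives $u_1^s,u_2^s=O(\|x^s\|)$. If $k_s\|x^s\|\to0$ along a subsequence, the positive semidefinite matrices (P3) tend to $H(\bar u)$ along it, which is impossible. Hence $\liminf k_s\|x^s\|>0$, and so $\sum k_s^{-1}<\infty$.

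## 5. Shifts depending on the multipliers

The slow rate in Theorem 2(iii) and the failure in Example 2 come from the last two terms in (10). For $\alpha\ge1$ these terms are of order at least one in $d(u)$, and neither (A′) nor growth of $k_s$ is needed.

**Theorem 3.** *Let $\alpha\ge1$, assume (I) or (II), and let $U_0$ be a set of starts. In case (I), where now $u^*\in Q^+$, let $U_0\subset S(u^*,\delta_0)$ with $\delta_0>0$ small enough. Then there are $k_0,c>0$ such that, for $u^0\in U_0$ and any $k_s\ge k_0$, the method (16) is well defined and converges to $(x^*,\bar u)$ with $\bar u\in Q^+$. Moreover,*
$$\|x^s-x^*\|+\|u^s-\bar u\|\le\gamma_s\|u^{s-1}-\bar u\|,$$
*where*
$$\gamma_s=c\bigl(k_s^{-1}+k_s^{-1/2}\|u^{s-1}-\bar u\|^{(\alpha-1)/2}\bigr)\le\tfrac12.$$

**Proof.** On $D$ the function $d(u)$ is bounded and $\|u_J\|\le d(u)$. For large $k_0$, (10) therefore gives
$$E\le C\bigl(k^{-1}+k^{-1/2}d(u)^{(\alpha-1)/2}\bigr)d(u)\le Ck^{-1/2}d(u)\le\tfrac12d(u). \tag{25}$$
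By (15), $\|\hat u-u\|\le C_1d(u)$, and $C_1$ is not affected by increasing $k_0$. So, as long as the steps start in $D$, the path from $u^l$ has length at most $2C_1d(u^l)$.

In case (I), choose $\varepsilon>0$ with $u_i^*\ge2\varepsilon$ for $i\in B$. Put $\delta_0=\min\{\delta,\varepsilon\}/(1+2C_1)$. By induction all steps start in $D$.

In case (II), Lemma 1(a) gives $c_1,c_2>0$ with $u_i^1\ge c_1$, $i\in B$, and $\|u^1\|\le c_2$, for all $u^0\in U_0$ and large $k_1$. It also gives $d(u^1)\to0$ uniformly as $k_1\to\infty$. Choose $\varepsilon\le c_1/2$ and $M\ge c_2+1$ so that the bounds defining $D$ hold on $U_0$. Then increase $k_0$ until $2C_1d(u^1)\le\min\{c_1/2,1\}$. Again all steps start in $D$.

In both cases $u^s$ converges to some $\bar u\in Q^+$, and $d(u^s)\le\|u^s-\bar u\|\le2C_1d(u^s)$. The estimate follows from (25), after a further increase of $k_0$. □

**Remark 3.** For fixed $k$ the ratio is $O(k^{-1/2})$ if $\alpha=1$, and asymptotically $O(k^{-1})$ if $\alpha>1$.

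In Example 1 with $\alpha=1$ the ratio equals $2/(1+\sqrt{1+4k})$, so the order $k^{-1/2}$ is exact. For $\alpha<1$ the same example has $1\le u/\hat u\le1+ku^{1-\alpha}$, which tends to $1$ as $u\to0$. Hence linear convergence fails there for every $\alpha<1$ and every fixed $k$.

## 6. Some concluding remarks

The two nondegeneracy assumptions of [19] play different roles. Linear independence can be dropped without losing the ratio $O(k^{-1})$, at the price of constants that depend on the start. The absence of a strictly complementary multiplier changes the rate itself. Under (A′), formula (17) shows that a larger fixed $k$ then improves only the coefficient of $1/s$, whereas a shift with $\alpha\ge1$ restores linear convergence.

All our results assume exact minimization over $X$. For $\alpha=0$ and fixed $k$, we leave open the case in which (A) holds and the Hessian is positive semidefinite but singular on $T$. We have not treated other rescaling functions, such as those in [18].
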